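# On the Exact Information Floor of Momentum SGD in Nonstationary Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum raises the steady-state error of stochastic gradient descent (SGD). An error in the iterates need not be a loss of information, however: on a fixed quadratic, averaging removes it. We ask how accurately *any* estimator can recover the minimizer from the complete record of a run. We consider smooth strongly convex risks whose shape changes arbitrarily and whose minimizer is fixed or drifts at constant velocity. For every constant-coefficient first-order method off the boundary of the circle criterion, we compute the limiting minimax error exactly. When finite, it is given by a Szegő-type integral and is attained by a corrected average. For SGD the same floor already occurs on a single translating objective. For Heavy-Ball and Nesterov with large momentum, a changing landscape raises the noise part of the floor by a factor that grows from 1 to 2 and then jumps to infinity. Under isotropic Gaussian noise, the floor lasts for a time exponential in the dimension.

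## 1 Introduction

Suppose that a learner must follow the minimizers

$$\theta_t^\star=\arg\min_{\theta\in\mathbb R^d}G_t(\theta)\tag{Opt}$$

of $\mu$-strongly convex, $L$-smooth risks, using one stochastic gradient of variance at most $\sigma^2$ per round. The usual tools are SGD, Heavy-Ball (HB) and Nesterov's method (NAG), with a constant stepsize $\gamma$ and momentum $\beta$.

Sahu, Hogan and Wells [1] bound the noise contribution to the tracking error by $O(\gamma\sigma^2/(\mu(1-\beta)))$, and argue that the dependence on $\beta$ is information-theoretic. Their reason is that momentum spreads the iterates out, so the run seldom visits the region where two candidate losses differ.

Their conclusions concern the iterates, but this reasoning suggests something stronger. If information is really lost, then no averaging, extrapolation or regression on the stored gradients can restore it. This leads to our question:

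> *Given every query and every stochastic gradient of an arbitrarily long momentum run, how well can the minimizer be located?*

**Our contributions.** We call the limiting minimax squared error the *information floor*. Write $\eta=\gamma/(1-\beta)$ for the effective stepsize.

1. **An exact formula for constant-coefficient methods.** When the landscape may change, the floor is determined by the geometric mean of the function in the circle criterion (Theorem 3.1). It has a closed form for SGD, HB and NAG.

2. **Exact optimality of averaging.** For SGD on a fixed objective, at every $\gamma<2/L$, the floor is
$$\frac{\sigma^2}{\mu L}\,\sin^2\!\Big(\arcsin\sqrt{\gamma L/2}-\arcsin\sqrt{\gamma\mu/2}\Big).$$
Iterate averaging attains it. Exact gradients and Hessians along the path would not help (Theorem 3.3).

3. **The part of the momentum penalty that is due to nonstationarity.** On a landscape of fixed shape, momentum has the floor of SGD with stepsize $\eta$, up to a factor $1+O(\eta L)$. A changing shape leaves the floor of SGD unchanged, but can make that of momentum infinite.

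4. **A threshold in the dimension.** With i.i.d. isotropic Gaussian noise and a fixed minimizer, the whole floor remains at horizon $T$ if $d/\log T\to\infty$. It disappears if $d/\log T\to0$ (Theorem 3.6).

### 1.1 Related Work

#### 1.1.1 Tracking and Momentum

Tracking bounds for the iterates appear in [1, 2, 3], and [3] shows that HB can diverge on rotating quadratics. For small steps and a fixed objective, momentum behaves like SGD with stepsize $\eta$ [4]. We take from [1] the predictable model and the idea of hiding the minimizer where the run rarely goes. Our proofs use none of its theorems.

#### 1.1.2 Averaging and Estimation from a Trajectory

Averaging [5] is consistent at a constant stepsize for least squares [6]. In general it has a bias, of order $\gamma$ for sufficiently smooth problems [7] and of order $\sqrt\gamma$ for nondifferentiable dynamics [8]. Its suboptimality without a Lipschitz Hessian is shown in [9], and its interaction with momentum is studied in [10].

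These are the closest results, and they concern particular estimators. Lower bounds over all trajectory estimators are known for a different target, the variance used in inference [11]. Passive stochastic approximation [12] treats queries drawn from a fixed density that is positive at the solution. To our knowledge, the minimax error for locating the minimizer from a constant-step record had not been determined.

#### 1.1.3 Robust Control and Worst-Case Constructions

The circle criterion is a classical stability test, used for gradient methods in [13, 15]. Van Scoy and Lessard [14] bound the noise sensitivity of the iterates by matrix inequalities. The integral in our formula is the entropy functional of $H_\infty$ control [16]. What is new here is its role as an exact statistical limit.

We use the interpolation theorem of [17]. Combining interpolation with orthogonal noise follows Drori and Shamir [18]. Appendix B.3 uses the standard auxiliary sequence of [20] and quantifies a fluctuation–dissipation relation [19].

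## 2 Preliminaries

### 2.1 Notations

Fix $0<\mu<L$ and put $\kappa=L/\mu$, $h_0=(L+\mu)/2$ and $\delta=(L-\mu)/2$. Let $\mathcal C$ be the class of $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^d$. Define the *sector form*

$$
\begin{aligned}
S(y,g)&=\langle g-\mu y,\,Ly-g\rangle=\delta^2\|y\|^2-\|g-h_0y\|^2\\
&=\frac{\delta^2}{\mu L}\|g\|^2-\mu L\Big\|y-\frac{h_0}{\mu L}g\Big\|^2 .
\end{aligned}\tag{2.1}
$$

If $f\in\mathcal C$ has minimizer $\theta^\star$, then $S(x-\theta^\star,\nabla f(x))\ge0$ for all $x$ (Lemma E.1).

A real polynomial $P(z)=\sum_jp_jz^j$ acts on sequences by $P\zeta_t=\sum_jp_j\zeta_{t+j}$. It is *stable* if its roots lie in the open unit disc. Constants $K$, and those in $O(\cdot)$ in Appendices B and D.2, may depend on the method and on the parameters $\mu,L,\sigma,\Delta,R$. They never depend on $t$, $T$, $d$ or the instance.

### 2.2 Problem setup

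**Assumption 2.1 (Instances).** There is a filtration $(\mathcal F_t)$ for which the risk $G_t\in\mathcal C$ and the query $x_t$ are $\mathcal F_t$-measurable. The method receives $w_t=g_t+\xi_t$, where $g_t=\nabla G_t(x_t)$.

1. **(Noise)** $\xi_t$ is $\mathcal F_{t+1}$-measurable, $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E\|\xi_t\|^2\le\sigma^2$, where $\sigma>0$.
2. **(Drift)** $\theta_t^\star=\theta_0^\star+tv$ for unknown deterministic vectors with $\|\theta_0^\star\|\le R$ and $\|v\|\le\Delta$. We allow $\Delta=0$.

We call this the *varying* class. The *rigid* subclass consists of the instances with $G_t=f(\cdot-\theta_t^\star)$ for a single deterministic $f$.

**Assumption 2.2 (Methods).** The method is

$$D\zeta_t=w_t,\qquad x_t=-N\zeta_t,\qquad \zeta_0=\dots=\zeta_{n-1}=0.$$

Here $D$ is monic of degree $n$ with $D(1)=0\ne D'(1)$, and $N$ has degree $n-1$. The polynomial $P_h=D+hN$ is stable for all $h\in[\mu,L]$.

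The last condition says that the method is stable on every fixed quadratic in $\mathcal C$. The effective stepsize is $\eta=N(1)/D'(1)$. SGD has $D=z-1$ and $N=\gamma$. The momentum method

$$x_t=\theta_t+\beta_1(\theta_t-\theta_{t-1}),\qquad \theta_{t+1}=\theta_t+\beta(\theta_t-\theta_{t-1})-\gamma w_t\tag{SGDM}$$

has $D=(z-1)(z-\beta)$, $N=\gamma((1+\beta_1)z-\beta_1)$ and $\theta_t=-\gamma\zeta_{t+1}$. We take $\beta\in[0,1)$, with $\beta_1=0$ for HB and $\beta_1=\beta$ for NAG.

An *estimator* is any function, possibly randomized, of the record $(x_t,w_t)_{t<T}$. The record also determines $x_T$. The minimax risk and the information floor are

$$\mathfrak M_T(R)=\inf_{\widehat\theta}\ \sup_{\text{instances}}\mathbb E\|\widehat\theta-\theta_T^\star\|^2,\qquad \mathfrak F=\sup_R\ \limsup_{T\to\infty}\mathfrak M_T(R).$$

The superscripts "var" and "rig" indicate the class. Except in Remark 3.4 and Section 3.3, we assume $d\ge n+4$. Thus six dimensions suffice for HB and NAG.

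## 3 Theoretical Results

Two quantities appear throughout:

$$\mathcal N=\frac{\eta\sigma^2}{2}\Big(\frac1{\sqrt\mu}-\frac1{\sqrt L}\Big)^2,\qquad \mathcal D=\frac{\Delta^2}{4\eta^2}\Big(\frac1\mu-\frac1L\Big)^2 .$$

A bar denotes the average over $T-k\le t<T$, where $k=\lceil T^{2/3}\rceil$. Our estimator is

$$\widehat\theta_T=\bar x-\frac12\Big(\frac1\mu+\frac1L\Big)\bar w+\frac{k+1}{2T}\,x_T.\tag{3.1}$$

When $\Delta=0$, its two corrections vanish asymptotically and $\bar x$ suffices.

### 3.1 Varying landscapes

**Theorem 3.1 (Exact information floor).** *Let $\Pi(\omega)=\operatorname{Re}\big[P_\mu(e^{i\omega})P_L(e^{-i\omega})\big]$.*

*(i) If $\min\Pi>0$, then*

$$\boxed{\ \mathfrak F^{\rm var}=\frac{(1-q^2)\,\sigma^2}{\mu L}+\mathcal D,\qquad q^2=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log\Pi(\omega)\,d\omega\Big).\ }$$

*The estimator (3.1) has risk at most $\mathfrak F^{\rm var}+KT^{-1/3}$. Conversely, let $r^2<\mathfrak F^{\rm var}$ and let $R$ be large enough. Then there are two instances whose infinite records are identical and whose minimizers are $2r$ apart at all times.*

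*(ii) If $\min\Pi<0$, there is $c>0$ with $\mathfrak M_T^{\rm var}(R)\ge cR^2$ for all $T$ and $R$, even without noise or drift. Hence $\mathfrak F^{\rm var}=\infty$.*

The proof is in Appendices B and C. The lower bounds apply to any larger class, including the arbitrary predictable drifts of [1].

**Corollary 3.2 (Closed forms).** *For (SGDM), put*

$$A_h=\gamma h,\qquad B_h=2(1+\beta)-(1+2\beta_1)\gamma h,\qquad C_h=2(1-\beta+\beta_1\gamma h),$$

*and $J=C_\mu C_L-(\sqrt{A_LB_\mu}-\sqrt{A_\mu B_L})^2$. Then $\min\Pi$ has the sign of $J$, and for $J>0$,*

$$q=\tfrac14\big(\sqrt{A_\mu A_L}+\sqrt{B_\mu B_L}+\sqrt J\big).$$

*For HB, let $\varphi=\arcsin\sqrt{\frac{\gamma L}{2(1+\beta)}}-\arcsin\sqrt{\frac{\gamma\mu}{2(1+\beta)}}$. Then $J>0$ exactly when $\sin\varphi<\frac{1-\beta}{1+\beta}$, and*

$$q=\tfrac12\Big((1+\beta)\cos\varphi+\sqrt{(1-\beta)^2-(1+\beta)^2\sin^2\varphi}\Big).$$

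*In particular, SGD has $1-q^2=\sin^2\varphi$ for every $\gamma<2/L$.*

As HB approaches its threshold, $q^2\to\beta$. The noise part of the floor therefore tends to the finite value $(1-\beta)\sigma^2/(\mu L)$ before it jumps to infinity.

### 3.2 Rigid landscapes

The hard instances for Theorem 3.1 change their Hessians in response to the run. The next result removes this freedom.

**Theorem 3.3 (Floor for a single translating objective).**

*(i) For SGD with $\gamma<2/L$, we have $\mathfrak F^{\rm rig}=\mathfrak F^{\rm var}=\sigma^2\sin^2\varphi/(\mu L)+\mathcal D$.*

*(ii) For HB and NAG with $\eta L<1$ and any $\beta\in[0,1)$,*

$$\frac{1}{1+\eta L}\,\mathcal N+\mathcal D\ \le\ \mathfrak F^{\rm rig}\ \le\ \frac{1+\eta L}{1-\eta L}\,\mathcal N+\mathcal D .$$

*The estimator (3.1) satisfies both upper bounds. In the lower bounds, the two risks at time $t$ coincide on a neighborhood of $x_t$.*

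For small $\gamma$ and $\Delta=0$, the worst-case steady-state error of the last SGD iterate is asymptotic to $\gamma\sigma^2/(2\mu)$. The best post-processing multiplies it by $(1-\kappa^{-1/2})^2$. At $\kappa=100$, only 19% of the worst-case error can be removed.

We can now isolate the effect of nonstationarity. Let $\beta\to1$ with $\mu$, $L$ and

$$\lambda=\frac{\gamma(\sqrt L-\sqrt\mu)^2}{(1-\beta)^2}>0$$

fixed, so that $\eta\to0$. The ratio $(\mathfrak F-\mathcal D)/\mathcal N$ has the following limits (Appendix D.1).

| | Rigid | Varying, $\lambda<1$ | Varying, $\lambda>1$ |
|---|---|---|---|
| SGD with stepsize $\eta$ | $1$ | $1$ | $1$ |
| HB or NAG | $1$ | $2/(1+\sqrt{1-\lambda})$ | $\infty$ |

At fixed $\gamma$, the factor $(1-\beta)^{-1}$ in $\mathcal N$ is thus a true loss of information, but SGD with stepsize $\eta$ suffers the same loss. The last two columns give the loss that is specific to momentum. The stepsize cap $\gamma\le\mu(1-\beta)^2/(4L^2)$ of [1] implies $\lambda<1/(4\kappa)$, where this loss is small.

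**Remark 3.4 (The mechanism in three dimensions).** Run SGD on $\frac h2\|y\|^2$ in $\mathbb R^3$, with $h=\sqrt{\mu L}$ and arbitrary, possibly adaptive, stepsizes $\gamma_t\ge\gamma$. Start in the horizontal plane. Let the noise be horizontal, perpendicular to $y_t$, of length $\sigma$ and of random sign. Then

$$\|y_{t+1}\|^2=(1-\gamma_th)^2\|y_t\|^2+\gamma_t^2\sigma^2,$$

which preserves the inequality $\|y_t\|^2\ge\gamma\sigma^2/(2h)$. A run started outside this disc circles it forever, with $S(y_t,hy_t)\ge\mu L\mathcal N$. By Lemma E.2, the minimizer can be moved up or down by any $r<\sqrt{\mathcal N}$ without changing the objective near the path.

Averaging remains optimal for the excess risk and, up to constants, under additional smoothness.

**Proposition 3.5 (Other criteria).** *Consider the rigid class with $\Delta=0$.*

*(i) For SGD with $\gamma<2/L$, the floor for the loss $G_T(\widehat\theta)-\min G_T$ equals $\sigma^2\sin^2\varphi/(L+\sqrt{\mu L})$.*

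*(ii) Let $\kappa\ge2$, $\eta L\le\frac12$ and $\varrho^2=\eta\sigma^2/\mu$, and require an $M$-Lipschitz Hessian. For SGD, HB and NAG, the floor for the loss $\|\widehat\theta-\theta^\star\|$ is $\min\{\varrho,M\varrho^2/\mu\}$ up to absolute constants.*

*In both cases the upper bound is achieved by $\bar x$.*

By (ii), a bias of order $\eta$, as found for averaging in [7], cannot in the worst case be removed using a single run.

### 3.3 Gaussian noise

The noise in Remark 3.4 depends on the iterate. In high dimension, independent noise has the same effect.

**Theorem 3.6 (Dimension threshold).** *Restrict both classes to independent noise $\xi_t\sim\mathrm N(0,\sigma^2I/d)$, with $\xi_t$ independent of $\mathcal F_t$.*

*(i) Let $r^2$ be smaller than the lower bound of Theorem 3.1(i) or Theorem 3.3. There are $R$ and $K$, depending on $r$ but not on $d$ or $T$, such that the corresponding risk satisfies*

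$$\mathfrak M_T(R)\ge r^2\big(1-KTe^{-d/K}\big).$$

*(ii) If $\Delta=0$, $\min\Pi>0$ and $d=o(\log T)$, then $\mathfrak M^{\rm var}_T(R)\to0$ for every $R$.*

## 4 Numerical Illustration

The following values are evaluations of Corollary 3.2 for HB, with $\mu=1$, $L=9$ and $\eta=0.002$.

| $\beta$ | $0$ | $0.9$ | $0.99$ | $0.995$ |
|---|---|---|---|---|
| $(\mathfrak F^{\rm var}-\mathcal D)/\mathcal N$ | $1.003$ | $1.018$ | $1.374$ | $\infty$ |

By Theorem 3.3, the ratio for rigid landscapes lies between $0.98$ and $1.04$ for every $\beta$.

## 5 Conclusion

A constant-step run can keep its distance from the minimizer, and its record then leaves a region of uncertainty whose size we have computed exactly. A corrected average reaches this limit. When the shape of the risk is fixed, momentum acts to leading order only through $\eta$. When the shape changes, momentum can lose additional information.

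**Future work and extensions.** We have not determined the floor on the boundary $\min\Pi=0$, or the rigid floor of momentum beyond the factor $1+O(\eta L)$. For drift of varying velocity we prove only the lower bounds. It is also open how much of the extra loss remains when the changing Hessians must be chosen in advance.

## References

1. S. Sahu, C. J. Hogan, M. T. Wells. On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. arXiv:2601.12238.
2. J. Cutler, D. Drusvyatskiy, Z. Harchaoui. Stochastic optimization under distributional drift. *JMLR*, 2023.
3. L. Madden, S. Becker, E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. *JOTA*, 2021.
4. K. Yuan, B. Ying, A. H. Sayed. On the influence of momentum acceleration on online learning. *JMLR*, 2016.
5. B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.
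6. F. Bach, E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.
7. A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.
8. Y. Zhang, D. Huo, Y. Chen, Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023.
9. Enhancing stochastic optimization for statistical efficiency using ROOT-SGD with diminishing stepsize. arXiv:2407.10955.
10. A. Suvorikova, D. Dvinskikh, Y. Dorn, A. Gasnikov. When momentum helps Polyak–Ruppert averaging. arXiv:2610.27990.
11. D. Belomestny, A. Naumov, S. Samsonov. Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155.
12. A. V. Nazin, B. T. Polyak, A. B. Tsybakov. Passive stochastic approximation. *Autom. Remote Control*, 1989.
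13. L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
14. B. Van Scoy, L. Lessard. The speed–robustness trade-off for first-order methods with additive gradient noise. arXiv:2109.05059.
15. V. Ugrinovskii, I. R. Petersen, I. Shames. Global convergence and asymptotic optimality of the heavy ball method for a class of nonconvex optimization problems. *IEEE Control Syst. Lett.*, 2022.
16. D. Mustafa, K. Glover. *Minimum Entropy $H_\infty$ Control*. Springer, 1990.
17. A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
18. Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
19. S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. *ICLR*, 2019.
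20. E. Ghadimi, H. R. Feyzmahdavian, M. Johansson. Global convergence of the heavy-ball method for convex optimization. *ECC*, 2015.

# Appendix

## A Outline of proofs

Both sides of the bounds are governed by the average $\Lambda$ of the sector form over the fluctuations of the run. Appendix B locates the minimizer within squared distance $\Lambda/(\mu L)+\mathcal D$, asymptotically, and then bounds $\mathbb E\Lambda$. Appendix C constructs runs on which the sector form stays large in every round, which leaves room to displace the minimizer invisibly. Appendix D proves the remaining results, and Appendix E collects three technical lemmas.

We use one factorization throughout. If $\min\Pi>0$, the Fejér–Riesz theorem gives a real stable polynomial $Q$ with $|Q(e^{i\omega})|^2=\Pi(\omega)$. After multiplying by a power of $z$ and a sign, $Q$ has degree $n$ and positive leading coefficient. By Jensen's formula this coefficient is $q$. Since

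$$\Pi=|P_{h_0}|^2-\delta^2|N|^2\tag{A.1}$$

and $P_{h_0}$ is monic and stable, the same formula gives $q<1$.

## B Proofs of the upper bounds

### B.1 Reduction to the fluctuations

Stability gives $\mu N(1)=P_\mu(1)>0$. Hence there is an affine sequence $\zeta_t^\circ$ with $-N\zeta^\circ_t=\theta_t^\star$. Its slope is $-v/N(1)$, so $D\zeta_t^\circ=w_\circ:=-v/\eta$. With $\chi_t=\zeta_t-\zeta_t^\circ$ and $y_t=x_t-\theta_t^\star$,

$$y_t=-N\chi_t,\qquad w_t-w_\circ=D\chi_t.\tag{B.1}$$

Since $S$ is a quadratic form,

$$\Lambda:=\overline{S(y_t-\bar y,\,g_t-\bar g)}=\overline{S(y_t,g_t)}-S(\bar y,\bar g).$$

**Lemma B.1.** *Suppose $\sup_t\mathbb E\|\chi_t\|^2\le K$. Then $\bar\xi$ and $\bar g-w_\circ$ are $O(k^{-1/2})$ in $L^2$, and*

$$\mathbb E\|\widehat\theta_T-\theta_T^\star\|^2\le\frac{\mathbb E\Lambda}{\mu L}+\mathcal D+O(T^{-1/3}).$$

*Proof.* The noises are orthogonal, so $\mathbb E\|\bar\xi\|^2\le\sigma^2/k$. Since $D(1)=0$, the average $\bar w-w_\circ=\overline{D\chi_t}$ telescopes and is $O(1/k)$ in $L^2$. This proves the first claim.

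From $S(y_t,g_t)\ge0$ we get $\Lambda+S(\bar y,\bar g)\ge0$. By (2.1),

$$\Big\|\bar y-\frac{h_0}{\mu L}\bar g\Big\|^2\le\frac{\Lambda}{\mu L}+\frac{\delta^2}{\mu^2L^2}\|\bar g\|^2 .$$

The last term has expectation at most $\mathcal D+O(k^{-1/2})$. Finally,

$$\widehat\theta_T-\theta_T^\star=\Big(\bar y-\frac{h_0}{\mu L}\bar g\Big)-\frac{h_0}{\mu L}\bar\xi+\frac{k+1}{2T}(y_T+\theta_0^\star).$$

In $L^2$, the first term is bounded and the other two are $O(T^{-1/3})$. ∎

### B.2 Upper bound in Theorem 3.1(i)

**Step 1: Bounded second moments.** By (B.1) and (2.1),

$$P_{h_0}\chi_t=(g_t-h_0y_t)+\xi_t-w_\circ,\qquad\|g_t-h_0y_t\|\le\delta\|y_t\|.\tag{B.2}$$

By (A.1) and continuity, there are $\rho,\tau<1$ such that the roots of $P_{h_0}$ lie in $|z|<\rho$ and $\delta|N/P_{h_0}|\le\tau$ on $|z|=\rho$. Put

$$[y]_t^2=\sum_{s\le t}\rho^{2(t-s)}\,\mathbb E\|y_s\|^2,$$

which is finite for each $t$.

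The sequence $y$ is a bounded response to the initial conditions, plus the causal filter $-N/P_{h_0}$ applied to the right side of (B.2). Parseval's identity on $|z|=\rho$ gives $[y]_t\le K+\tau[y]_t$. Thus $y_t$, and with it the right side of (B.2), is bounded in $L^2$. Since $P_{h_0}$ is stable, so is $\chi_t$.

**Step 2: The bound on $\Lambda$.** Put $\chi'_t=\chi_t+\bar y/N(1)$. Then $P_h\chi_t'=(w_t-w_\circ)-h(y_t-\bar y)$ for every $h$. Lemma E.3 gives

$$\mathbb E\,\overline{S(y_t-\bar y,\,w_t-w_\circ)}=-\mathbb E\,\overline{\langle P_\mu\chi'_t,P_L\chi'_t\rangle}=-\mathbb E\,\overline{\|Q\chi_t'\|^2}+O(1/k).\tag{B.3}$$

Let $s^2=\mathbb E\,\overline{\|\xi_t\|^2}\le\sigma^2$. Substitute $w_t=g_t+\xi_t$ on the left. Products of $\xi_t$ with $\mathcal F_t$-measurable vectors have mean zero, so the left side equals

$$\mathbb E\Lambda-\mathbb E\|\bar g-w_\circ\|^2-2h_0\mathbb E\langle\bar\xi,\bar y\rangle-s^2=\mathbb E\Lambda-s^2+O(k^{-1/2}).$$

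On the right, write

$$Q\chi'_t=q\xi_t+\big[q(g_t-w_\circ)+(Q-qD)\chi_t\big]+\frac{Q(1)}{N(1)}\bar y .$$

The bracket is $\mathcal F_t$-measurable because $Q-qD$ has degree less than $n$. Expanding the square and discarding the squared norm of the last two terms together gives $\mathbb E\,\overline{\|Q\chi'_t\|^2}\ge q^2s^2-O(k^{-1/2})$. Since $q<1$, (B.3) yields

$$\mathbb E\Lambda\le(1-q^2)\sigma^2+O(k^{-1/2}).\tag{B.4}$$

Lemma B.1 completes the proof. It also gives the upper bound in Theorem 3.3(i). ∎

### B.3 Upper bound in Theorem 3.3(ii)

Let $\tilde f=f-\langle w_\circ,\cdot\rangle$, with minimizer $y_\circ$. Put $\tilde g_t=\nabla\tilde f(y_t)=g_t-w_\circ$ and $\tilde w_t=\tilde g_t+\xi_t$. Let $\beta'=\beta$ for HB and $\beta'=\beta^2$ for NAG. Define

$$m_t=(1-\beta)(\chi_{t+1}-\chi_t),\qquad p_t=y_t-y_\circ-\frac{\eta\beta'}{1-\beta}m_t .$$

Equation (B.1) gives

$$m_{t+1}=\beta m_t+(1-\beta)\tilde w_t,\quad y_{t+1}=y_t-\eta\big(\beta'm_t+(1-\beta')\tilde w_t\big),\quad p_{t+1}=p_t-\eta\tilde w_t .$$

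Consider the Lyapunov function

$$V_t=\frac{\mathbb E\|p_t\|^2}{2\eta}+a\,\mathbb E\big[\tilde f(y_t)-\tilde f(y_\circ)\big]+b\,\mathbb E\|m_t\|^2,$$

$$a=\frac1{(1-\beta)(1-\eta L)},\qquad b=\frac{aL\eta^2\beta'^2}{2\beta(1-\beta)},$$

with $b=0$ if $\beta=0$. Write $\Theta_t=\mathbb E\langle\tilde g_t,y_t-y_\circ\rangle$, $X=\mathbb E\langle\tilde g_t,m_t\rangle$, $Y=\mathbb E\|m_t\|^2$, $\Gamma=\mathbb E\|\tilde g_t\|^2$ and $W=\mathbb E\|\tilde w_t\|^2\le\Gamma+\sigma^2$. Expanding the squares and using $L$-smoothness,

$$
\begin{aligned}
V_{t+1}-V_t\le{}&-\Theta_t+\frac{\eta\beta'}{1-\beta}X+\frac\eta2W-a\eta\big(\beta'X+(1-\beta')\Gamma\big)\\
&+\frac{aL\eta^2}2\big(\beta'^2Y+2\beta'(1-\beta')X+(1-\beta')^2W\big)\\
&+b\big(-(1-\beta^2)Y+2\beta(1-\beta)X+(1-\beta)^2W\big).
\end{aligned}
$$

The coefficient of $X$ is zero, and that of $Y$ is $-b(1-\beta)$. The coefficient of $W$ is

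$$\frac\eta2\Big(1+\frac{(1+\beta-\beta')\eta L}{1-\eta L}\Big)\le c_1:=\frac\eta2\cdot\frac{1+\eta L}{1-\eta L}.$$

The coefficient of $\Gamma$ is at most $-\eta/(1-\eta L)\le-c_1$. Therefore

$$V_{t+1}-V_t\le-\Theta_t-b(1-\beta)Y+c_1\sigma^2 .$$

Strong convexity gives $V_t\le K(\Theta_t+b(1-\beta)Y)$, so $V_t$ is bounded. Since $y_t=-\gamma\chi_{t+1}-\eta\beta_1m_t$, the hypothesis of Lemma B.1 holds. Summing over the window gives

$$\bar\Theta\le c_1\sigma^2+O(1/k).\tag{B.5}$$

Finally, $S(y,g)=(\sqrt L-\sqrt\mu)^2\langle g,y\rangle-\|g-\sqrt{\mu L}\,y\|^2$. Hence

$$\mathbb E\Lambda\le(\sqrt L-\sqrt\mu)^2\big(\bar\Theta-\mathbb E\langle\bar g-w_\circ,\bar y-y_\circ\rangle\big)\le(\sqrt L-\sqrt\mu)^2c_1\sigma^2+O(k^{-1/2}).$$

Apply Lemma B.1. ∎

## C Minimax lower bounds

### C.1 A reference run

Split $\mathbb R^d$ orthogonally into three lines, spanned by unit vectors $e_0,e_1,e_2$, and a subspace $\mathcal W$ of dimension at least $n+1$. Let $c_t=-R'e_1+t\Delta e_2$. In this appendix, $y_t=x_t-c_t$.

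We first prescribe the gradients and afterwards find risks that produce them. The method acts on each component separately, and $S(y_t,g_t)$ is the sum of the contributions of the components. Noise acts only in $\mathcal W$.

**The lines $e_0$ and $e_1$.** Prescribe $g_t=h_1y_t$. The $e_0$ component stays zero. The $e_1$ component of $y_t$ is $R'a_t(h_1)$, where $a_t$ is a polynomial with $a_t(0)=1$. Choose $h_1\in(\mu,L)$ outside the countable set of roots of these polynomials. The contribution

$$R'^2(h_1-\mu)(L-h_1)\,a_t(h_1)^2$$

is then positive for every $t$.

**The line $e_2$.** Prescribe $g_t=h_2y_t$ with $h_2=\mu L/h_0$. Apply (B.1) with $c_t$ in place of $\theta^\star_t$. On this line it gives $P_{h_2}\chi_t=-w_\circ$, so $g_t\to w_\circ=-\Delta e_2/\eta$ by stability. By (2.1), the contribution tends to $\mu L\mathcal D$.

**The subspace $\mathcal W$.** All vectors in this paragraph are $\mathcal W$-components. Let $\xi_t$ have length $\sigma$, be orthogonal to $\zeta_t,\dots,\zeta_{t+n-1}$, and carry an independent fair sign. We use one of two prescriptions:

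- **(V)** $g_t=(D-Q/q)\zeta_t$, so that $Q\zeta_t=q\xi_t$.
- **(R)** $g_t=hy_t$ for some $h\in(\mu,L)$, so that $P_h\zeta_t=\xi_t$.

In both cases, $y_t$, $g_t$ and $\zeta_{t+n}-\xi_t$ are fixed linear combinations of $\zeta_t,\dots,\zeta_{t+n-1}$. By induction, the Gram matrix of these $n$ vectors is deterministic. So the contribution is deterministic and equals its expectation.

Under (V), this expectation is

$$\sigma^2+\mathbb E\,S(y_t,w_t)=\sigma^2-\mathbb E\langle P_\mu\zeta_t,P_L\zeta_t\rangle\ \longrightarrow\ \sigma^2-\frac{\sigma^2}{2\pi}\int_{-\pi}^\pi\frac{q^2\,\Pi}{|Q|^2}\,d\omega=(1-q^2)\sigma^2 .$$

Under (R), it tends to $(h-\mu)(L-h)\Sigma(h)$, where $\Sigma(h)=\frac{\sigma^2}{2\pi}\int_{-\pi}^\pi|N/P_h|^2d\omega$.

Call this limit $\Lambda_\infty$, and fix $r>0$ with $r^2<\Lambda_\infty/(\mu L)+\mathcal D$. There are $\epsilon>0$ and $R'$ such that

$$S(y_t,g_t)\ge\mu Lr^2+\epsilon\qquad\text{for all }t\ge0.\tag{C.1}$$

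Indeed, $e_2$ and $\mathcal W$ ensure this for all large $t$. Taking $R'$ large covers the finitely many remaining rounds.

Since $y_t$ and $g_t$ are orthogonal to $e_0$, subtracting $\pm re_0$ from $y_t$ lowers $S$ by exactly $\mu Lr^2$. Thus, for both signs,

$$S(y_t\mp re_0,\,g_t)>(L-\mu)\,r\,|\langle g_t,e_0\rangle|.\tag{C.2}$$

The right side is zero here, and is kept for use in Appendix D.3.

Put $\theta_t^\pm=c_t\pm re_0$ and $R^2=R'^2+r^2$. It remains to realize this one run with each of the two minimizer paths. The lower bound $r^2$ then follows for every $T$, because every point $\theta$ satisfies

$$\tfrac12\|\theta-\theta_T^+\|^2+\tfrac12\|\theta-\theta_T^-\|^2\ge r^2.\tag{C.3}$$

### C.2 Lower bounds in Theorem 3.1

**Proof of (i).** Use (V). Put $y'=y_t\mp re_0\neq0$ and $g'=g_t-h_0y'$. By (C.2) and (2.1), $\|g'\|\le\delta\|y'\|$. Let $U$ be the reflection exchanging the directions of $y'$ and $g'$, or the identity if they agree or $g'=0$. Then

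$$H_t^\pm=h_0I+\frac{\|g'\|}{\|y'\|}U$$

is symmetric and $\mathcal F_t$-measurable, has spectrum in $[\mu,L]$, and maps $y'$ to $g_t$. Hence both sequences $G_t^\pm(\theta)=\frac12\langle\theta-\theta_t^\pm,H_t^\pm(\theta-\theta_t^\pm)\rangle$ generate the reference run.

**Proof of (ii).** Take no noise and no drift, and choose $\omega_0$ with $\Pi(\omega_0)<0$. In a plane in $\mathcal W$, set $\zeta_t=(\cos\omega_0t,\sin\omega_0t)$ for $t\ge n$, and prescribe $g_t=D\zeta_t$. For $t\ge n$ the contribution is $-\Pi(\omega_0)>0$. So (C.1) holds for some $r$ and $R'$, and the risks are built as in (i). Rescaling the whole construction gives the bound $cR^2$ for every $R$. ∎

### C.3 Lower bounds in Theorem 3.3

Use (R). Then $g_t=Hy_t$ for one symmetric matrix $H$ with spectrum in $(\mu,L)$. By (C.2) and Lemma E.2, there are $f_\pm\in\mathcal C$, minimized at $\pm re_0$, that equal $\frac12\langle y,Hy\rangle$ near every $y_t$. Take $G_t^\pm=f_\pm(\cdot-c_t)$. It remains to choose $h$.

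For SGD, $Q/q$ is monic of degree one, so it equals $P_h$ for some real $h$. Thus (V) has the form (R), and $(h-\mu)(L-h)\Sigma(h)=(1-q^2)\sigma^2>0$. This forces $h\in(\mu,L)$ and proves (i).

For (ii), the constant coefficient of $P_h$ is $p_0=\beta-\beta_1\gamma h$. We have $|N|\ge\gamma$ on the unit circle, $P_h(1)=\gamma h$ and $P_h(-1)\le2(1+p_0)$. The variance formula for a second-order autoregression gives

$$\Sigma(h)\ge\frac{\gamma^2\sigma^2(1+p_0)}{(1-p_0)P_h(1)P_h(-1)}\ge\frac{\eta\sigma^2}{2h(1+\eta L)}.\tag{C.4}$$

Take $h=\sqrt{\mu L}$, for which $(h-\mu)(L-h)=h(\sqrt L-\sqrt\mu)^2$. ∎

## D Proofs of the remaining results

### D.1 Proof of Corollary 3.2 and of the limits in Section 3.2

Associate with $P=p_2z^2+p_1z+p_0$ the triple $(A,B,C)=(P(1),P(-1),2(p_2-p_0))$. Then $p_2=(A+B+C)/4$. By Jury's test, a polynomial with $p_2>0$ is stable exactly when all three entries are positive. With $c=\cos(\omega/2)$ and $s=\sin(\omega/2)$,

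$$e^{-i\omega}P(e^{i\omega})=Ac^2-Bs^2+iCsc .$$

The triple of $P_h$ is $(A_h,B_h,C_h)$, so

$$\Pi=\big(\sqrt{A_\mu A_L}\,c^2-\sqrt{B_\mu B_L}\,s^2\big)^2+Js^2c^2 .$$

The square is positive at $\omega=0,\pi$ and vanishes at a point in between. Hence $\min\Pi$ has the sign of $J$. If $J>0$, then $Q$ is the polynomial with triple $(\sqrt{A_\mu A_L},\sqrt{B_\mu B_L},\sqrt J)$, which gives $q$. For HB, write $A_h=2(1+\beta)\sin^2\alpha_h$ and $B_h=2(1+\beta)\cos^2\alpha_h$, and use $\varphi=\alpha_L-\alpha_\mu$.

For the limits, put $\varepsilon=1-\beta$, so that $\gamma=O(\varepsilon^2)$. Both methods have

$$J=4\varepsilon^2(1-\lambda)+O(\varepsilon^3),\qquad\sqrt{A_\mu A_L}+\sqrt{B_\mu B_L}=4-2\varepsilon+O(\varepsilon^2).$$

If $\lambda>1$, then eventually $J<0$. If $\lambda<1$, then $1-q^2=\varepsilon(1-\sqrt{1-\lambda})+O(\varepsilon^2)$, while $\mu L\mathcal N/\sigma^2=\lambda\varepsilon/2$. The entries equal to 1 follow from Theorem 3.3. ∎

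### D.2 Proof of Proposition 3.5

**Upper bound in (i).** Put $\ell=L-\mu$, $p=\nabla f(\bar y)$, $E=f(\bar y)-f(0)$ and $Z=(\|p\|^2+\mu L\|\bar y\|^2)/(2\ell)$. Apply (E.1) to the pairs $(\bar y,y_t)$ and $(y_t,0)$, add, and average over $t$:

$$E\le\frac12\langle\bar g,\bar y\rangle+\frac{2\Lambda-\|\bar g-p\|^2+S(\bar y,\bar g)}{2\ell}\le\frac\Lambda\ell-Z+K\|\bar g\|\|\bar y\|.$$

The pair $(\bar y,0)$ gives $E\le\frac L\ell\langle p,\bar y\rangle-Z\le(\sqrt\kappa-1)Z$. Combining the two bounds with weights $1-\kappa^{-1/2}$ and $\kappa^{-1/2}$ eliminates $Z$:

$$\mathbb E\,E\le\frac{\mathbb E\Lambda}{L+\sqrt{\mu L}}+O(k^{-1/2}).$$

Now use (B.4).

**Lower bound in (i).** Fix $0<s<(1-q^2)\sigma^2$. Take the SGD run of Appendix C.3 with $S(y_t,Hy_t)\ge s$ for all $t$. Let $u$ be parallel to $e_0$ with $\mu L\|u\|^2=s/\sqrt\kappa$, and put

$$E_0=\frac{s-\mu L\|u\|^2}{\ell}=\frac{s}{L+\sqrt{\mu L}} .$$

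To the triples $(y_t,Hy_t,\frac12\langle y_t,Hy_t\rangle)$, add $(u,0,-E_0/2)$ and $(0,-\sqrt{\mu L}\,u,E_0/2)$.

Between an old triple and a new one, the left side of (E.1) is $E_0/2$ and the right side is at least $E_0/2$. Between the two new triples, (E.1) holds with equality. So there is an interpolant $f_u\in\mathcal C$, and convexity gives

$$f_u(y)-\min f_u\ge E_0-\sqrt{\mu L}\,\langle u,y\rangle\quad\text{for all }y.$$

The instances for $u$ and $-u$ have the same record. Averaging over them gives the lower bound $E_0$.

**Proof of (ii).** By (B.5), $\mathbb E\,\overline{\|y_t\|^2}\le\frac32\varrho^2+o(1)$. This gives $\mathbb E\|\bar y\|\le2\varrho+o(1)$. Taylor expansion of $\nabla f$ at $\bar y$ also gives

$$\mu\|\bar y\|\le\|\nabla f(\bar y)\|\le\|\bar g\|+\tfrac M2\,\overline{\|y_t-\bar y\|^2},$$

so $\mathbb E\|\bar y\|\le M\varrho^2/\mu+o(1)$.

For the lower bound, use (R) with $h=h_1\in[1.4\mu,1.6\mu]$. By (C.4), $\Sigma(h)>\varrho^2/5$. For large $R'$ we therefore have $\|y_t\|\ge\varrho/3$ for all $t$. As in [1], take a smooth radial bump $\psi$ that equals 1 for $\|y\|\le\frac12$ and 0 for $\|y\|\ge1$, and put

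$$f_\pm(y)=\tfrac h2\|y\|^2\mp hr\langle e_0,y\rangle\,\psi(3y/\varrho).$$

Up to absolute constants, the second and third derivatives of the perturbation are bounded by $\mu r/\varrho$ and $\mu r/\varrho^2$. Choose $r=c\min\{\varrho,M\varrho^2/\mu\}$ with a small absolute constant $c$. Then $f_\pm$ are admissible, have minimizers $\pm re_0$, and generate the same run. The triangle inequality gives the lower bound $r$. ∎

### D.3 Proof of Theorem 3.6

**Proof of (i).** Keep the prescriptions and the constants $R',\epsilon$ of Appendix C.1, and use Gaussian noise in all coordinates. Each coordinate follows a stable linear recursion. On the three lines, $y_t$ and $g_t$ therefore differ from their previous, bounded values by centered Gaussians of variance at most $K/d$.

The contribution of $\mathcal W$ is a sum of $d-3$ i.i.d. quadratic forms in Gaussians, each of sub-exponential norm at most $K/d$. Its mean is $(d-3)/d$ times its previous value. By Bernstein's inequality, Gaussian tail bounds and the margin $\epsilon$, condition (C.2) fails at a given time with probability at most $Ke^{-d/K}$.

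In the rigid case, use the functions $f_\pm$ of Appendix C.3, which do not depend on the noise. In the varying case, use $H_t^\pm$ until (C.2) first fails for either sign, and $\mu I$ afterwards. Couple the two instances through the same noise. Their records agree up to time $T$ with probability at least $1-KTe^{-d/K}$. Apply (C.3) on this event.

**Proof of (ii).** Fix $\epsilon\in(0,1)$ and take an $\epsilon$-net of the ball of radius $R$, of size at most $(1+2R/\epsilon)^d=T^{o(1)}$. Say that round $t$ *visits* a net point $c$ if $\|x_t-c\|\le\epsilon$.

Let $j=\lceil\sqrt T\rceil$. For each $c$ visited at least $j$ times, let $w(c)$ be the mean of $w_t$ over its first $j$ visits. Output the point minimizing $\|w(c)\|$, or $0$ if there is none. Let $c^\star$ be a net point within $\epsilon$ of $\theta^\star$.

*The point $c^\star$ is visited often.* Fix $B>0$. By Step 1 of Appendix B.2 and Markov's inequality, with probability at least $1-K/B^2$, half of the rounds $t\le T-2$ satisfy $\|\mathbb E[y_{t+1}\mid\mathcal F_t]\|\le B$.

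Given $\mathcal F_t$, the query $x_{t+1}$ is Gaussian with covariance $\nu^2\sigma^2I/d$, where $\nu\ne0$ is the leading coefficient of $N$. A ball of radius $\epsilon$ has volume at least $(2\epsilon/\sqrt d)^d$. So in each such round, the next query visits $c^\star$ with conditional probability at least $e^{-K'd}=T^{-o(1)}$, where $K'$ also depends on $B$ and $\epsilon$.

The number of visits minus the sum of the conditional probabilities is a martingale with variance at most $T$. Hence $c^\star$ is visited $j$ times with probability at least $1-K/B^2-o(1)$.

*The selected point is accurate.* Visits are predictable. For each $c$, the sum of the noises over at most $j$ initial visits therefore has second moment at most $j\sigma^2$. By Chebyshev's inequality and a union bound, the noise part of every $w(c)$ has norm at most $\epsilon$ with probability $1-o(1)$.

Any average of the risks $G_t$ lies in $\mathcal C$ and is minimized at $\theta^\star$. On the above events it follows that

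$$\|w(c^\star)\|\le(2L+1)\epsilon,\qquad\|w(c)\|\ge\mu\|c-\theta^\star\|-(L+1)\epsilon .$$

The output is then within $(3L+2)\epsilon/\mu$ of $\theta^\star$, and its error never exceeds $2R$. Let $T\to\infty$, then $B\to\infty$ and $\epsilon\to0$. ∎

## E Technical Lemmas

**Lemma E.1 (Interpolation [17, Theorem 4]).** *Let $(y_i,g_i,f_i)_{i\in I}$ be any nonempty family of triples. There is $f\in\mathcal C$ with $f(y_i)=f_i$ and $\nabla f(y_i)=g_i$ for all $i$ if and only if, for all $i,j$,*

$$\Big|f_i-f_j-\tfrac12\langle g_i+g_j,\,y_i-y_j\rangle\Big|\le\frac{S(y_i-y_j,\,g_i-g_j)}{2(L-\mu)}.\tag{E.1}$$

*Proof.* For finite $I$ this is the cited theorem, with its inequalities for $(i,j)$ and $(j,i)$ written together. In general, choose a countable dense subset of the triples and interpolate its first $m$ members. The interpolants share one triple and have $L$-Lipschitz gradients. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^1$ to some $f\in\mathcal C$. By continuity, $f$ interpolates the whole family. ∎

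**Lemma E.2 (Hiding a minimizer).** *Let $H$ be symmetric with spectrum in $[\mu,L]$, and let $u\in\mathbb R^d$. There is $f\in\mathcal C$, minimized at $u$, that equals $\frac12\langle y,Hy\rangle$ on the open set*

$$\Omega=\big\{y:\ S(y-u,Hy)>(L-\mu)\,|\langle Hy,u\rangle|\big\}.$$

*Proof.* Apply Lemma E.1 to $(u,0,0)$ and the triples $(y,Hy,\frac12\langle y,Hy\rangle)$ with $y\in\Omega$. Two triples of the second kind satisfy (E.1) because the quadratic lies in $\mathcal C$. For a mixed pair, the left side is $\frac12|\langle Hy,u\rangle|$, so (E.1) follows from the definition of $\Omega$. ∎

**Lemma E.3 (Telescoping).** *If $\min\Pi>0$, then for every sequence $(\chi_t)$,*

$$\langle P_\mu\chi_t,P_L\chi_t\rangle-\|Q\chi_t\|^2=U_{t+1}-U_t,$$

*where $U_t$ is a fixed linear combination of the products $\langle\chi_{t+j},\chi_{t+l}\rangle$ with $0\le j,l<n$.*

*Proof.* Write the left side as $\sum_{j,l=0}^nc_{jl}\langle\chi_{t+j},\chi_{t+l}\rangle$ with $c$ symmetric. The identity $\Pi=|Q|^2$ says that $\sum_{j,l}c_{jl}e^{i(j-l)\omega}=0$ for all $\omega$. Thus each diagonal of $c$ sums to zero. The products along a diagonal are time shifts of one another, so their combination telescopes. ∎
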